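\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\title{Number and Robustness of Equilibria in\\ Convex State-Dependent Network Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the state-dependent network dynamics of Etesami, $n$ agents have scalar states and strictly convex private costs, and two agents are linked whenever a convex measurement of their states is nonpositive. The convergence proof for these dynamics rests on the fact that each graph supports at most one equilibrium. We determine how far this count can be improved when the measurements may differ from pair to pair and may be arbitrarily ill-conditioned. In general, it cannot be improved at all: we construct one system in which each of the $2^{\binom n2}$ graphs is the network of a locally exponentially stable equilibrium. Robust equilibria are much scarcer. For $n\ge4$ and $b\ge2$, the largest possible number of equilibria in $[-1,1]^n$ whose networks survive all state perturbations of size $2^{-b}$ is
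\[
2^{\Theta\left(n\min\{b,\ \log n+\sqrt b,\ n\}\right)}.
\]
The square-root regime disappears if the measurements may be nonconvex or if the states are planar. Finally, convex polynomial measurements of degree at most $D\ge2$ generate only $2^{O(n\sqrt{\log n\,\log(nD)})}$ networks on scalar states, with no robustness assumption. This improves Warren's bound when $D$ is superpolynomial in $n$. The least degree at which every graph can be an equilibrium network is $2^{\Theta(n^2)}$.
\end{abstract}

\section{Introduction}

Agents that minimize a strictly convex cost over a fixed network have only one state in which to settle. When the network depends on the states, this uniqueness is lost: a link can hold its endpoints in a position that sustains it, and its absence can be equally self-sustaining. A convergence theorem then leaves open how many outcomes are possible. That question arises in several settings.

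\smallskip\noindent
\emph{-- Opinion formation}: In bounded confidence models \cite{HK}, individuals listen only to those with acceptable views. The number of equilibria measures how much the final social structure can remember about the initial opinions.

\smallskip\noindent
\emph{-- Robotic networks}: Vehicles establish links on the basis of sensed states \cite{BCM}. An equilibrium is useful only if small sensing errors leave its links unchanged, so the relevant count depends on the sensing precision.

\smallskip\noindent
\emph{-- Robust estimation}: Truncated penalties let an estimator disregard implausible pairwise relations \cite{BZ,LJ,BAB}. Each self-consistent choice of disregarded relations is a point at which alternating minimization can stop.

\smallskip
We study this question for the convex dynamics introduced by Etesami \cite{E20}. A state consists of $n$ numbers, whereas a network consists of $\binom n2$ bits, so one might expect that few networks can be sustained by any one system. We show that all of them can, and we find the order of the precision that this requires.

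\subsection{Related Work}

In the framework of \cite{E19,E20}, agent $i$ has a private cost $f_i(x_i)$, and the edge $\{i,j\}$ is present when a measurement $g_{ij}(x_i,x_j)$ is nonpositive. The edges are treated as dual variables, so that a graph $G$ has the Lagrangian
\begin{equation}\label{eq:lagrangian}
L_G(\bx)=\sum_{i}f_i(x_i)+\sum_{\{i,j\}\in G}g_{ij}(x_i,x_j).
\end{equation}
The agents take scaled gradient steps on the Lagrangian of their current network; see \eqref{eq:dynamics} below. Our starting point is the following result \cite[Theorem 3 of the arXiv version, and its proof]{E20}.

\begin{theorem}\label{thm:source}
Let the $f_i$ be strictly convex and let the $g_{ij}$ be convex and symmetric. Suppose that these functions are twice differentiable, attain their minima, and have all second partial derivatives bounded by $m$ in absolute value. Then every trajectory of \eqref{eq:dynamics} converges to the minimizer of $L_G$ for some graph $G$.
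\end{theorem}

The proof splits a trajectory according to its network and uses the finiteness of the set of minimizers. It gives at most $2^{\binom n2}$ equilibria, and it does not address how many can occur. Quantitative work on related dynamics has concentrated on convergence time \cite{BBCN,Ch,PFT} and on whether the network eventually freezes \cite{HOW}. The Lyapunov function $\min_GL_G$ of \cite{E20} is a sum of truncated convex functions, and algorithms for minimizing such sums are studied in \cite{LJ,BAB}.

We know of two general ways to improve the count. The first is packing: if the networks must survive perturbations of size $2^{-b}$, then a fixed cube has room for only $2^{O(nb)}$ of them. The second applies to polynomial measurements and uses the following consequence of \cite{W,PR}.

\begin{theorem}\label{thm:warren}
There is an absolute constant $c$ such that $N\ge1$ real polynomials of degree at most $\Delta\ge1$ in $t$ variables take at most $(cN\Delta)^t$ sign vectors in $\{-,0,+\}^N$.
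\end{theorem}

For measurements of degree $D$, this gives $2^{O(n\log(nD))}$ networks. Warren-type bounds are essentially sharp for many graph classes defined by fixed polynomials \cite{S}. Neither argument uses convexity, and both leave room for all graphs to occur with $b$ or $\log D$ linear in $n$. We show that, for convex measurements of scalar states, both quantities must be quadratic.

Our proofs use three classical ideas. Any subset of a finite set of points on a parabola can be cut out by a convex set (see, e.g., \cite{M}). A feasible point of a system of difference constraints can be moved until the tight constraints form a spanning forest, as in network optimization \cite{AMO}. Few constraints cut the cell defined by a random sample of constraints \cite{CS,GW}.

\subsection{Contributions and Organization}

Unless stated otherwise, states are scalar, costs are strictly convex, and measurements are convex and symmetric. Different pairs may use different measurements, and we impose no bound on conditioning.

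Section~\ref{sec:model} defines the quantities that we count. In Section~\ref{sec:lower}, we construct a system that satisfies the hypotheses of Theorem~\ref{thm:source} and has exactly $2^{\binom n2}$ equilibria, all locally exponentially stable (Theorem~\ref{thm:all}). In Section~\ref{sec:upper}, we count the equilibria in $[-1,1]^n$ whose networks survive perturbations of size $2^{-b}$. For $n\ge4$ and $b\ge2$, the logarithm of their maximum number is $\Theta(n\min\{b,\log n+\sqrt b,n\})$ (Theorem~\ref{thm:law}). Thus, for $\log^2n\le b\le n^2$, states with $b$ bits of precision sustain only $\Theta(\sqrt b)$ bits of network information per agent. This loss is not present for nonconvex measurements or for planar states (Theorem~\ref{thm:relax}). Section~\ref{sec:poly} replaces precision by polynomial degree. There, our bounds on the logarithm of the count agree within a factor $O(\sqrt{\log n})$, and the degree needed to obtain all graphs is $2^{\Theta(n^2)}$ (Theorem~\ref{thm:poly}). Section~\ref{sec:conclusion} lists the remaining gaps.

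\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and use bold letters for vectors. The Euclidean, sum, and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$, and $\partial_i$ is the derivative with respect to $x_i$. For a graph $G$, we write $V(G)$ for its vertex set, $e\in G$ if $e$ is an edge, and $|G|$ for the number of edges. The symbols $\log$ and $\ln$ denote binary and natural logarithms. All implied constants are absolute.

\section{Problem Formulation}\label{sec:model}

A \emph{convex system} on $n$ agents consists of strictly convex costs $f_i:\R\to\R$ and convex measurements $g_{ij}:\R^2\to\R$ with $g_{ij}(x_i,x_j)=g_{ji}(x_j,x_i)$. All these functions are twice continuously differentiable and attain their minima. For $e=\{i,j\}$, we also write $g_e(\bx)$. The \emph{network} $\G(\bx)$ of a state $\bx$ consists of the pairs $e$ with $g_e(\bx)\le0$, and $N_i(\bx)$ is the set of neighbors of $i$ in it. The dynamics of \cite{E20} are
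\begin{equation}\label{eq:dynamics}
x_i^{k+1}=x_i^k-\frac{f_i'(x_i^k)+\sum_{j\in N_i(\bx^k)}\partial_ig_{ij}(x_i^k,x_j^k)}{2m(|N_i(\bx^k)|+1)},\qquad i\in[n].
\end{equation}
An \emph{equilibrium} is a fixed point of \eqref{eq:dynamics}, that is, a state with $\nabla L_{\G(\bx)}(\bx)=0$. This notion does not depend on $m$. Since $L_G$ is strictly convex, distinct equilibria have distinct networks.

\begin{definition}
A state $\bx$ has \emph{margin} $\rho>0$ if $\G(\by)=\G(\bx)$ whenever $\|\by-\bx\|_\infty\le\rho$.
\end{definition}

Margins are meaningful only relative to the range of the states, which we normalize to $[-1,1]$.

\begin{definition}
Let $M(n,\rho)$ be the largest number of equilibria in $[-1,1]^n$ with margin $\rho$ in a convex system with bounded second derivatives, where the bound may depend on the system. Let $P(n,D)$ be the largest number of equilibria in $\R^n$ in a convex system whose measurements are polynomials of degree at most $D$.
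\end{definition}

\begin{remark}\label{rem:stable}
Suppose that $f_i=x_i^2/2$ and that $m$ bounds all second partial derivatives. Then an equilibrium with positive margin is locally exponentially stable. Near it, the update is $\bx\mapsto\bx-Q^{-1}\nabla L_G(\bx)$ for a fixed graph $G$ and a fixed diagonal matrix $Q$ with entries $2m(|N_i|+1)$. Convexity and diagonal dominance give $I\preceq\nabla^2L_G\preceq Q\preceq2mnI$. Hence the update contracts the norm $\|Q^{1/2}\cdot\|$ by the factor $1-1/(2mn)$.
\end{remark}

States with margin $\rho$ and different networks are more than $2\rho$ apart in the maximum norm. Dividing $[-1,1]^n$ into cubes of side at most $2\rho$ therefore gives
\begin{equation}\label{eq:trivial}
M(n,\rho)\le\min\Big\{\lceil1/\rho\rceil^n,\ 2^{\binom n2}\Big\}.
\end{equation}
At low precision, a simple example gives a lower bound of the same exponential order.

\begin{example}\label{ex:anchors}
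Let $2\le q<n$, and put $z_a=(2a-1)/q-1$ for $a\in[q]$. Take $f_i=x_i^2/2$ for all $i$, and take
\[
g_{ia}(x_i,x_a)=q\big((x_i-z_a)^2-q^{-2}\big)\qquad(a\le q<i).
\]
Set all other measurements equal to $1$. Place the first $q$ agents at $0$, and let every other agent choose some $a\in[q]$ and take the state $2qz_a/(1+2q)$. This state is at distance less than $1/(2q)$ from $z_a$, and the points $z_a$ are $2/q$ apart. We obtain $q^{n-q}$ equilibria in $[-1,1]^n$ with margin $1/(2q)$.
\end{example}

\section{Lower Bounds Using Tangents to a Parabola}\label{sec:lower}

We place the equilibria of connected graphs near a single parabola, giving each graph its own point. A high power of an affine function that defines a tangent line affects only the neighborhood of one such point. With a large coefficient, this term deletes an edge there. With a small coefficient, it keeps the edge and adjusts the force that the edge exerts across the parabola. The forces along the parabola are balanced by the choice of the point.

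Fix a number of agents $r\ge2$, a parameter $0<\tau\le r^{-4}$, and a weight $w_e\in[\frac14,\frac12]$ for each pair $e\subseteq[r]$. The parabola is $\boldsymbol\phi(s)=(\phi_1(s),\ldots,\phi_r(s))$, where
\[
\phi_i(s)=s+i\tau s^2,\qquad 0\le s\le\tfrac12 .
\]
Note that $0\le\phi_i\le\frac34$, $1\le\phi_i'\le\frac98$, and $0<\phi_i''\le\frac14$. A \emph{cluster} is a connected graph $C$ with at least one edge and $V(C)\subseteq[r]$. For a cluster $C$, define
\[
U_C(s)=\frac12\sum_{i\in V(C)}\phi_i(s)^2+\sum_{e\in C}(s-w_e)^2 .
\]
We have $0<U_C''\le2r^2$ and $U_C'(0)<0<U_C'(\frac12)$. Thus $U_C'$ has a unique zero $s_C\in(0,\frac12)$, which we call the \emph{location} of $C$.

\begin{lemma}\label{lem:realize}
Let $0<\delta\le\frac12$, and let $\mathcal F$ be a nonempty family of clusters whose locations are at distance at least $\delta$ from each other and from $0$. Let $D$ be the least even integer with $D\ge7\delta^{-2}\ln\frac1{\delta\tau}$, and let $\rho=\tau/(16D)$. There is a convex system on $r$ agents, with $f_i=x_i^2/2$ and polynomial measurements of degree $D$, in which each of the following graphs is the network of an equilibrium in $[-1,1]^r$ with margin $\rho$:
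\begin{enumerate}
\item[(i)] every member of $\mathcal F$ with vertex set $[r]$;
\item[(ii)] if $\tau\le\delta r^{-4}$, every graph on $[r]$ whose components are members of $\mathcal F$ or single vertices.
\end{enumerate}
The same equilibria and margins occur in a convex system with the same costs and bounded second derivatives.
\end{lemma}

\begin{proof}
Let $\Sigma=\{0\}\cup\{s_C:C\in\mathcal F\}$. Since $1/(\delta\tau)\ge32$, and $7\ln z\le z$ for $z\ge32$, we have
\begin{equation}\label{eq:params}
|\Sigma|\le\delta^{-1},\qquad 96<D\le2\delta^{-3}\tau^{-1},\qquad \exp(-D\delta^2)\le(\delta\tau)^7 .
\end{equation}

\emph{The measurements.} For $e=\{i,j\}$ with $i<j$, and for $s\in[0,\frac12]$, put
\[
u_e(\bx)=\frac{jx_i-ix_j}{j-i},\qquad v_e(\bx)=\frac{x_j-x_i}{(j-i)\tau},\qquad \ell_{e,s}=2su_e-s^2-v_e .
\]
Then $u_e(\boldsymbol\phi(s'))=s'$ and $v_e(\boldsymbol\phi(s'))=(s')^2$. Consequently,
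\begin{equation}\label{eq:tangent}
\ell_{e,s}(\boldsymbol\phi(s'))=-(s-s')^2,\qquad
\partial_i\ell_{e,s}=\frac{\phi_j'(s)}{(j-i)\tau},\qquad
\partial_j\ell_{e,s}=-\frac{\phi_i'(s)}{(j-i)\tau}.
\end{equation}
Also, $\|\nabla u_e\|_1\le2r$ and $\|\nabla\ell_{e,s}\|_1\le4/\tau$. We take
\begin{equation}\label{eq:measurement}
g_e=-1-\ell_{e,w_e}+\sum_{s\in\Sigma}c_{e,s}\,(1+\ell_{e,s})^D,
\end{equation}
with coefficients $0<c_{e,s}\le4$ to be chosen. This function is convex because $D$ is even. For different $s$, the functions $\ell_{e,s}$ have linearly independent gradients. Hence $g_e$ is coercive in $(x_i,x_j)$ and attains its minimum.

\emph{The coefficients.} Fix $C\in\mathcal F$ and write $s=s_C$. For $i\in V(C)$, let
\[
d_i=\phi_i(s)+\sum_{e\in C}2(s-w_e)\,\partial_iu_e .
\]
Then $\sum_i|d_i|\le r+2r\binom r2\le r^3$. Since $\nabla u_e^T\boldsymbol\phi'(s)=1$, we also have
\[
\sum_{i\in V(C)}\phi_i'(s)d_i=U_C'(s)=0 .
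\]
Orient each edge from its smaller to its larger endpoint. As $C$ is connected, there is a flow $(y_e)_{e\in C}$, of unrestricted sign and supported on a spanning tree, with net outflow $-\phi_i'(s)d_i$ at each vertex $i$. The flow on a tree edge is, up to sign, the total outflow on either side of it. Thus $|y_e|\le\frac12\sum_i\phi_i'(s)|d_i|\le r^3$. For $e=\{i,j\}\in C$ with $i<j$, set
\[
\mu_e=\frac{(j-i)\tau\,y_e}{\phi_i'(s)\phi_j'(s)},\qquad c_{e,s}=\frac{1+\mu_e}{D}.
\]
We have $|\mu_e|<1$, so $0<c_{e,s}<2/D$. By \eqref{eq:tangent},
\begin{equation}\label{eq:balance}
d_i+\sum_{e\in C}\mu_e\,\partial_i\ell_{e,s}=0,\qquad i\in V(C).
\end{equation}
Do this for every $C\in\mathcal F$; the locations are distinct, so there is no conflict. Set all remaining coefficients, including every $c_{e,0}$, equal to $4$.

\emph{The networks.} Let $G$ be a graph as in (i) or (ii). Let $s(i)$ be the location of the component of $i$, with $s(i)=0$ if $i$ is isolated, and put $z_i=\phi_i(s(i))$. We claim that
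\begin{equation}\label{eq:claim}
\G(\bx)=G\quad\text{whenever}\quad\|\bx-\bz\|_\infty\le2\rho .
\end{equation}
Such an $\bx$ lies in $[-1,1]^r$, and each $\ell_{e,s}$ changes by at most $8\rho/\tau=1/(2D)$ between $\bz$ and $\bx$.

First, let $e=\{i,j\}$ with $s(i)=s(j)=s$. By \eqref{eq:params} and \eqref{eq:tangent},
\[
-\frac1{2D}\le-\ell_{e,w_e}(\bx)\le\frac14+\frac1{2D},\qquad
\frac12\le(1+\ell_{e,s}(\bx))^D\le2,
\]
and $0\le(1+\ell_{e,s'}(\bx))^D\le2(\delta\tau)^7$ for $s'\in\Sigma\setminus\{s\}$. The terms of \eqref{eq:measurement} with $s'\ne s$ therefore sum to less than $\frac18$. If $e\in G$, then $c_{e,s}<2/D$, and
\[
g_e(\bx)\le-1+\frac14+\frac1{2D}+\frac4D+\frac18<0 .
\]
If $e\notin G$, then $c_{e,s}=4$, and $g_e(\bx)\ge-1-\frac1{2D}+2>0$.

Next, let $s(i)\ne s(j)$. Then $e\notin G$, and we are in case (ii). We have $|x_j-x_i|\ge\delta-r\tau/4-4\rho\ge\delta/2$, so $|v_e(\bx)|\ge r^4/(2(r-1))\ge4r$. Keeping only the term $s=0$ of the sum in \eqref{eq:measurement}, and using $|u_e(\bx)|\le2r$, we get
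\[
g_e(\bx)\ge-1-2r-|v_e(\bx)|+4(|v_e(\bx)|-1)^D>0 .
\]
This proves \eqref{eq:claim}.

\emph{The equilibria.} Let $e$ be an edge in a component of $G$ with location $s$. Since $-\nabla\ell_{e,w_e}=2(s-w_e)\nabla u_e-\nabla\ell_{e,s}$, we have
\[
\nabla g_e(\bz)=2(s-w_e)\nabla u_e+\mu_e\nabla\ell_{e,s}
+\sum_{s'\in\Sigma\setminus\{s\}}Dc_{e,s'}\big(1-(s-s')^2\big)^{D-1}\nabla\ell_{e,s'} .
\]
By \eqref{eq:balance}, the first two terms, summed over $e\in G$, cancel the gradient of the private costs. Using \eqref{eq:params} on the remaining terms gives
\[
\|\nabla L_G(\bz)\|\le\frac{r^2}2\cdot\frac1\delta\cdot4D\cdot2(\delta\tau)^7\cdot\frac4\tau
=256\,r^2D^2\delta^6\tau^5\rho\le1024\,r^2\tau^3\rho\le\rho .
\]
As $L_G$ is $1$-strongly convex, its minimizer is within distance $\rho$ of $\bz$. By \eqref{eq:claim}, this minimizer has network $G$ and margin $\rho$, and so it is an equilibrium.

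Finally, replace the function $t\mapsto t^D$ in \eqref{eq:measurement} by its twice continuously differentiable quadratic continuation outside a large interval $[-T,T]$. The measurements remain convex and coercive, and their second derivatives become bounded. For large $T$, they are unchanged on $[-2,2]^r$.
\end{proof}

It remains to separate the locations. Random weights do so for all clusters at once.

\begin{theorem}\label{thm:all}
For every $n\ge2$, there is a convex system with $f_i=x_i^2/2$ and bounded second derivatives that has exactly $2^{\binom n2}$ equilibria, one for each graph on $[n]$. These equilibria lie in $[-1,1]^n$, have margin $2^{-O(n^2)}$, and are locally exponentially stable. Moreover, $P(n,D)=2^{\binom n2}$ for some $D=2^{O(n^2)}$.
\end{theorem}

\begin{proof}
Take $r=n$, $\delta=4^{-\binom n2}/(4n^2)$, and $\tau=\delta n^{-4}$, and let $\mathcal F$ contain all clusters. Put
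\[
\sigma_C=\frac{2\sum_{e\in C}w_e}{|V(C)|+2|C|},\qquad \sigma_\emptyset=0 .
\]
Then
\[
U_C'(s)=(|V(C)|+2|C|)(s-\sigma_C)+\sum_{i\in V(C)}\big(\phi_i(s)\phi_i'(s)-s\big),
\]
and each term of the last sum lies in $[0,n\tau]$. Hence $|s_C-\sigma_C|\le n\tau\le\delta/2$.

Choose the weights independently and uniformly in $[\frac14,\frac12]$. Distinct members $C,C'$ of $\mathcal F\cup\{\emptyset\}$ have distinct edge sets, so we may assume that some edge $e$ lies in $C$ and not in $C'$. The number $\sigma_C$ is affine in $w_e$ with slope at least $2/n^2$, while $\sigma_{C'}$ does not depend on $w_e$. Thus $|\sigma_C-\sigma_{C'}|<2\delta$ with probability at most $8n^2\delta=2\cdot4^{-\binom n2}$. There are fewer than $\frac124^{\binom n2}$ pairs, so some choice of weights avoids all these events.

For that choice, the locations and $0$ are $\delta$-separated. Lemma~\ref{lem:realize}(ii) gives an equilibrium for every graph, with $D$ and $1/\rho$ at most $2^{O(n^2)}$. There are no other equilibria because each graph supports at most one. Stability follows from Remark~\ref{rem:stable}.
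\end{proof}

At an intermediate precision, we split the agents into groups and use a more economical choice of weights within each group.

\begin{theorem}\label{thm:groups}
There is a constant $r_0$ such that, for all integers $r_0\le r\le n$, both $\log M(n,2^{-r^2})$ and $\log P(n,2^{r^2})$ are at least $\lfloor n/r\rfloor\,(r^2/2-2r)$.
\end{theorem}

\begin{proof}
Consider $r$ agents, and take $\tau=r^{-4}$. Give weight $\frac14$ to the pairs that contain agent $1$. Number the other $q=\binom{r-1}2$ pairs, and give the $a$th one weight $\frac14+2^{-a-2}$. Let $\mathcal F$ consist of the graphs that contain all pairs of the first kind and exactly $\lfloor q/2\rfloor$ pairs of the second kind.

The total weights $W_C=\sum_{e\in C}w_e$ of these graphs differ from each other and from $0$ by at least $2^{-q-2}$. Moreover, $U_C'(s)=F(s)-2W_C$, where $F$ does not depend on $C\in\mathcal F$, $F(0)=0$, and $0<F'\le2r^2$. Therefore Lemma~\ref{lem:realize}(i) applies with $\delta=2^{-q-2}r^{-2}$. It gives $D=O(4^qr^6)$ and $1/\rho=O(4^qr^{10})$. Since $4^q=2^{r^2-3r+2}$, both quantities are at most $2^{r^2}$ for large $r$. Also, $\log|\mathcal F|\ge q-\log(q+1)\ge r^2/2-2r$ for large $r$.

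Now take $\lfloor n/r\rfloor$ disjoint copies of this system, give any leftover agents the cost $x_i^2/2$, and set all remaining measurements equal to $1$. The equilibria of the copies can be chosen independently.
\end{proof}

\section{Upper Bounds Using Spanning Forests}\label{sec:upper}

Theorem~\ref{thm:groups} uses only about $nr/2$ of the pairs, which may seem wasteful. We now show that its exponent has the best possible order once $r\ge\log n$. The argument counts networks and does not use the equilibrium condition.

A \emph{comparison} for a pair $i<j$ is a function $h(\bx)=x_j-\varphi(x_i)$, where $\varphi:\R\to\R$ is a continuous piecewise affine bijection, either increasing or decreasing.

\begin{lemma}\label{lem:forest}
Suppose that every pair in $[n]$ has between one and four comparisons, each with at most $R$ affine pieces. At states where no comparison vanishes, let the presence of each edge be a fixed function of the signs of its comparisons. For every integer $2\le r\le n$, the number of graphs obtained is at most
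\[
(16n)^n\;2^{n(r-2)/2}\;(4n^4R)^{n/r}.
\]
\end{lemma}

\begin{proof}
Choose one representative state for each graph. Choose $\eta>0$ so that $|h|\ge\eta$ for every comparison $h$ at every representative. Fix a representative $\bx$, and let $\varepsilon_h$ be the sign of $h(\bx)$.

We maintain a state $\by$ and a forest on $[n]$, some of whose edges are marked. The forest need not be a subgraph of the graph of $\bx$. Call a pair \emph{exempt} if its endpoints are joined by a path of marked edges. We preserve three properties:
\begin{enumerate}
\item[(a)] $\varepsilon_hh(\by)\ge\eta$ for every comparison $h$ of every nonexempt pair;
\item[(b)] each forest edge is labeled by one of its comparisons $h$, and $h(\by)=\varepsilon_h\eta$;
\item[(c)] each component formed by marked edges has fewer than $r$ vertices.
\end{enumerate}
Initially, $\by=\bx$ and the forest has no edges.

Suppose that some tree $T$ has fewer than $r$ vertices. Mark all its edges. The equations (b) express each coordinate in $T$ as a homeomorphic function of one chosen coordinate $t\in\R$. Vary $t$, keeping those equations valid and the coordinates outside $T$ fixed. For each comparison $h$ between $T$ and its complement, $\varepsilon_hh$ is a homeomorphism of $\R$ as a function of $t$, and its current value is at least $\eta$. There is at least one such comparison because $T\ne[n]$. Move $t$ to the nearest value, possibly the current one, at which one of them equals $\eta$. Add the corresponding pair to the forest as an unmarked edge. All pairs inside $T$ are exempt, so (a)--(c) still hold.

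Each step reduces the number of trees. The process therefore ends with $p\le n/r$ trees, each having at least $r$ vertices. By (a), the graph of $\bx$ is determined by the following three items.

The first item is the forest with its labels, signs, and marks. After rooting the trees, we can describe it by specifying for each nonroot vertex a parent, a comparison, a sign, and whether the edge is marked. There are at most $(16n)^n$ possibilities.

The second item is the status of each exempt pair in the graph of $\bx$. By (c), there are at most $n(r-2)/2$ such pairs.

The third item is the vector of signs at $\by$ of the comparisons of nonexempt pairs. All these signs are nonzero. Given the first item, each coordinate of $\by$ is a fixed homeomorphic function of the coordinate of its root. A breakpoint of a comparison thus corresponds to a single value of one root coordinate. There are fewer than $2n^2$ comparisons, so these values divide each root axis into at most $2n^2R$ intervals. On each of the resulting boxes in $\R^p$, all coordinates of $\by$ and all comparisons are affine. Fewer than $2n^2$ affine functions on $\R^p$ take at most $(2n^2)^p$ sign vectors without zeros. Hence the third item has at most $(2n^2R)^p(2n^2)^p\le(4n^4R)^{n/r}$ possibilities.
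\end{proof}

\begin{theorem}\label{thm:law}
For all $n\ge4$ and $b\ge2$,
\begin{equation}\label{eq:law}
\log M(n,2^{-b})=\Theta\Big(n\min\big\{b,\ \log n+\sqrt b,\ n\big\}\Big).
\end{equation}
Moreover, in any convex system, the number $N$ of networks of states in $[-1,1]^n$ with margin $2^{-b}$ satisfies
\begin{equation}\label{eq:upper}
\log N\le n\log(16n)+n\sqrt{b+8\log n+O(1)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho=2^{-b}$ and $K_{ij}=\{g_{ij}\le0\}\cap[-1,1]^2$. We use the standard fact that a convex body in $[-2,2]^2$ is contained in a convex polygon with $O(\epsilon^{-1/2})$ sides that lies within distance $\epsilon\le1$ of it \cite{Du}. If $K_{ij}$ is nonempty, apply this fact with $\epsilon=\rho/4$ to the closed $\rho/4$-neighborhood of $K_{ij}$, and rotate the polygon slightly. We obtain a polygon $\Pi_{ij}$ with at most $R=O(\rho^{-1/2})$ sides, none parallel to an axis. It contains $K_{ij}$ in its interior and lies within distance less than $\rho$ of $K_{ij}$. If $K_{ij}$ is empty, let $\Pi_{ij}$ be a triangle disjoint from $[-1,1]^2$ with no side parallel to an axis.

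Let $\bx\in[-1,1]^n$ have margin $\rho$. If $\{i,j\}$ is an edge, then $(x_i,x_j)$ is in the interior of $\Pi_{ij}$. Otherwise, it is more than $\rho$ away from $K_{ij}$ and is outside $\Pi_{ij}$. So the polygons define the graph $\G(\bx)$ on a neighborhood of $\bx$.

Group the sides of $\Pi_{ij}$ by the quadrant that contains their outward normals. Each group imposes a constraint $x_j\le\varphi(x_i)$ or $x_j\ge\varphi(x_i)$, where $\varphi$ is a minimum or maximum of affine functions with nonzero slopes of one sign. Thus each polygon is described by between one and four comparisons. States where no comparison vanishes are dense, so Lemma~\ref{lem:forest} gives
\[
\log N\le n\log(16n)+\frac{n(r-2)}2+\frac{n\Lambda}r,\qquad\Lambda=\log(4n^4R).
\]
With $r=\lceil\sqrt{2\Lambda}\,\rceil$, this is at most $n\log(16n)+n\sqrt{2\Lambda}$. If this $r$ exceeds $n$, the same bound follows from $\log N\le\binom n2$. Since $2\Lambda\le b+8\log n+O(1)$, we obtain \eqref{eq:upper}. Together with \eqref{eq:trivial}, it gives the upper bound in \eqref{eq:law}.

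For the lower bound, Example~\ref{ex:anchors} with $q=\min\{\lfloor2^{b-1}\rfloor,\lfloor n/2\rfloor\}$ gives
\[
\log M(n,2^{-b})=\Omega(n\min\{b,\log n\}).
\]
Theorem~\ref{thm:groups} with $r=\min\{\lfloor\sqrt b\rfloor,n\}$ gives
\[
\log M(n,2^{-b})=\Omega(n\min\{\sqrt b,n\}).
\]
When $r$ is bounded by a constant, the second estimate follows from the first. Finally, $\min\{b,\log n\}+\min\{\sqrt b,n\}\ge\min\{b,\log n+\sqrt b,n\}$.
\end{proof}

\begin{remark}\label{rem:constant}
If $b/\log^2n\to\infty$ and $b/n^2\to0$, then Theorem~\ref{thm:groups} and \eqref{eq:upper} give
\[
\big(\tfrac12-o(1)\big)\,n\sqrt b\le\log M(n,2^{-b})\le(1+o(1))\,n\sqrt b .
\]
Also, by \eqref{eq:upper}, the exponent $O(n^2)$ of the margin in Theorem~\ref{thm:all} has the optimal order.
\end{remark}

\subsection{Nonconvex Measurements and Planar States}

Convexity and scalar states entered the proof together, by making the boundary of each linking region consist of four monotone arcs. We now show that neither assumption can be dropped. For states $x_i\in\R^2$, we use the same definitions, with gradients in \eqref{eq:dynamics} and the cube $[-1,1]^{2n}$.

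\begin{theorem}\label{thm:relax}
Let $n\ge2$ and $b\ge10$. In the definition of $M(n,2^{-b})$, allow either nonconvex measurements of scalar states or convex measurements of planar states. In each case, the logarithm of the resulting maximum is $\Theta(n\min\{b,n\})$.
\end{theorem}

\begin{proof}
The upper bound $O(nb)$ follows by packing, and the upper bound $\binom n2$ by counting graphs, provided that we count equilibria with distinct networks. This is automatic in the convex case. In the nonconvex case, one network can support many equilibria, so \emph{the theorem is to be read there as counting equilibrium networks}.

For the lower bound, let $r=\min\{n,\lfloor b/2\rfloor-3\}\ge2$. By taking disjoint copies, it suffices to make every graph on $[r]$ an equilibrium network with margin $\rho=4^{-r-3}$. For a graph $G$ with neighborhoods $N_i$, put $t_i=\sum_{j\in N_i}2^{-j}$. This number belongs to $\mathcal T=2^{-r}\mathbb Z\cap[0,1)$, and its $j$th binary digit indicates whether $\{i,j\}\in G$. Let $\chi$ be a smooth convex function with bounded second derivative that attains its minimum and satisfies $\chi(y)=-y-3$ on $[-2,2]$.

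In the scalar case, take $f_i=x_i^2/2$ and, for $i<j$,
\[
g_{ij}=\chi(2^{-j}x_i+2^{-i}x_j)+B_j(x_i).
\]
Here $B_j\ge0$ is smooth and compactly supported. Within distance $\rho$ of $t\in\mathcal T$, it equals $0$ if the $j$th digit of $t$ is $1$, and it equals $6$ otherwise. The state $x_i=t_i$ has network $G$ and margin $\rho$. It is an equilibrium because $\partial_iL_G=t_i-\sum_{j\in N_i}2^{-j}=0$.

In the planar case, write $x_i=(\xi_i,\zeta_i)$. Take $f_i=e^{\xi_i}-\xi_i+\zeta_i^2/2$, with the exponential continued quadratically for $\xi_i>2$. At $z(t)=(\ln(1+t),t)$, its gradient is $(t,t)$. The affine function
\[
\ell_t(\xi,\zeta)=\xi-\ln(1+t)-\frac{\zeta-t}{1+t}
\]
vanishes at $z(t)$ and satisfies $\|\nabla\ell_t\|_1\le2$. For $t'\in\mathcal T\setminus\{t\}$, we have $\ell_t(z(t'))\le-(t-t')^2/8\le-8\rho$. Let $\psi$ be a smooth convex function with bounded second derivative that vanishes on $(-\infty,0]$ and has $\psi(1)=6$. Define
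\[
B_j=\sum_t\psi\Big(\frac{\ell_t}{2\rho}+2\Big),\qquad
g_{ij}=\chi\big(2^{-j}(\xi_i+\zeta_i)+2^{-i}(\xi_j+\zeta_j)\big)+B_j(x_i)\quad(i<j),
\]
where the sum is over the $t\in\mathcal T$ whose $j$th digit is $0$. The function $B_j$ is convex. Within distance $\rho$ of $z(t)$ in the maximum norm, it is $0$ if that digit of $t$ is $1$, and it is at least $6$ otherwise. As before, $x_i=z(t_i)$ is an equilibrium with network $G$ and margin $\rho$. In both cases, $g_{ij}$ attains its minimum: choose $x_i$ with $B_j(x_i)=0$, and then choose $x_j$ to minimize $\chi$.
\end{proof}

\section{Upper Bounds for Polynomial Measurements Using Random Sampling}\label{sec:poly}

We return to convex systems with scalar states and replace the margin by a bound on the degree. The forest argument is unsuitable here, since composing algebraic constraints along a path multiplies their degrees. Instead, we describe every agent directly in terms of a small sample of agents.

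We use the following form of quantifier elimination \cite[Chapter 14]{BPR}. A first-order formula over $\R$ with a bounded number of variables and polynomial conditions, each of degree at most $D\ge2$, is equivalent to a Boolean combination of sign conditions on $D^{O(1)}$ polynomials of degree $D^{O(1)}$ in its free variables.

\begin{theorem}\label{thm:poly}
Let $n\ge4$ and $D\ge2$. If the measurements of a convex system are polynomials of degree at most $D$, then the number $N$ of networks $\G(\bx)$, $\bx\in\R^n$, satisfies
\begin{equation}\label{eq:sampling}
\log N=O\Big(t\log(nD)+\frac{n^2\log t}{t}\Big)
\end{equation}
for every integer $2\le t\le n$. In particular, $\log N$ and $\log P(n,D)$ are $O\big(n\sqrt{\log n\,\log(nD)}\big)$, while
\[
\log P(n,D)=\Omega\Big(n\min\big\{\log n+\sqrt{\log D},\ n\big\}\Big).
\]
The least $D$ with $P(n,D)=2^{\binom n2}$ is $2^{\Theta(n^2)}$.
\end{theorem}

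\begin{proof}
Fix a state $\bx$. For $i\ne j$, the set $\{u:g_{ji}(u,x_i)\le0\}$ is an interval, possibly empty. Together with the components of its complement, it divides $\R$ into at most three intervals. Let $I_{ji}$ be the one containing $x_j$. Moving $x_j$ within $I_{ji}$ does not change the status of $\{i,j\}$. The condition $u\in I_{ji}$ has one of the three forms
\begin{equation}\label{eq:types}
g_{ji}(u,x_i)\le0,\qquad \forall u'\le u:\ g_{ji}(u',x_i)>0,\qquad \forall u'\ge u:\ g_{ji}(u',x_i)>0 .
\end{equation}

For $S\subseteq[n]$ with $|S|=t$, put $I_j=\{x_j\}$ if $j\in S$, and $I_j=\bigcap_{i\in S}I_{ji}$ otherwise. Call $\{i,j\}$ \emph{regular} if $I_j\subseteq I_{ji}$ and $I_i\subseteq I_{ij}$. Every pair that meets $S$ is regular. A regular pair is an edge if and only if
\begin{equation}\label{eq:test}
\exists u\in I_i\ \ \forall v\in I_j:\quad g_{ij}(u,v)\le0 .
\end{equation}
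Indeed, if the pair is an edge, then $u=x_i$ works because $I_j\subseteq I_{ji}$. If it is not an edge, then $v=x_j$ refutes every $u\in I_i$ because $I_i\subseteq I_{ij}$.

Choose $S$ uniformly at random, and condition on $j\notin S$. If any agents remain, let $i$ be uniform in $[n]\setminus(S\cup\{j\})$. Given $S\cup\{i\}$, the index $i$ is uniform among its $t+1$ elements. A finite intersection of intervals equals the intersection of at most two of them, so there are at most two intervals whose deletion changes it. Hence $I_j\not\subseteq I_{ji}$ with probability at most $2/(t+1)$. Summing over $j$ and $i$, we find a set $S$ with at most $2n^2/t$ irregular pairs.

For this $S$, record the set $S$ itself and, for each $j\notin S$, two members of $S$ and their forms in \eqref{eq:types} that determine $I_j$. There are at most $2^n(3t)^{2n}$ records. Given the record, each test \eqref{eq:test} is a formula of bounded size in at most four of the variables $(x_i)_{i\in S}$. Quantifier elimination and Theorem~\ref{thm:warren} show that the vector of outcomes of all tests takes at most $(nD)^{O(t)}$ values. The network differs from this vector in at most $2n^2/t$ pairs, and there are at most $(et/2)^{2n^2/t}$ such sets of pairs. Multiplying the three counts and using $t\le n$ proves \eqref{eq:sampling}.

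Taking $t=\lceil n\sqrt{\log n/\log(nD)}\,\rceil$ gives the stated upper bound. If this $t$ equals $1$, that bound follows from $\log N\le\binom n2$. The lower bound follows from Example~\ref{ex:anchors} with $q=\lfloor n/2\rfloor$ and Theorem~\ref{thm:groups} with $r=\min\{\lfloor\sqrt{\log D}\rfloor,n\}$, as in the proof of Theorem~\ref{thm:law}.

Finally, take $t$ to be a constant so large that the second term of \eqref{eq:sampling}, including its implied constant, is at most $n^2/4$. Then $N=2^{\binom n2}$ forces $\log D=\Omega(n^2)$ for large $n$. Theorem~\ref{thm:all} gives the matching upper bound on $D$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The finite set of possible limits in the convergence proof of \cite{E20} cannot be made smaller under the hypotheses of that proof: every graph can support its own stable equilibrium. For scalar states and convex measurements, attaining this maximum requires $\Theta(n^2)$ bits of precision per agent. For precision $b$ between $\log^2n$ and $n^2$, independent groups of about $\sqrt b$ agents are optimal up to a constant factor in the exponent.

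Three questions remain. We have located the leading constant in Remark~\ref{rem:constant} only between $\frac12$ and $1$. For polynomial measurements of intermediate degree, our bounds on $\log P(n,D)$ differ by a factor of up to $O(\sqrt{\log n})$. Finally, the construction of Theorem~\ref{thm:all} uses very large second derivatives, and we do not know the maximum number of equilibria when the ratio of $m$ to the strong convexity modulus of the costs is polynomial in $n$.

\end{document}
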